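# A short proof of the oracle property, in corrected form, for modal regression in partially linear varying coefficient models

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhao, Zhang, Liu and Lv (2014) stated an oracle property for SCAD-penalized modal regression with $B$-splines in the semiparametric partially linear varying coefficient model (SPLVCM). We give a short proof in which the convergence rate, sparsity and asymptotic normality of a local maximizer all follow from one elementary expansion of the score. The original statement needs correction. We add an identifiability condition and a moment condition on the covariates, for which third moments suffice. The normal limit of the parametric part then holds with an explicit bias term. This term is negligible if, for example, the weighted regression of the parametric covariates on the others is Hölder continuous in the index with exponent above $1/2$. Counterexamples show that none of these three amendments can simply be omitted. Pointwise normality of the nonparametric part follows from the same expansion when its variance is nondegenerate.

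**Keywords** Partially linear varying coefficient model · Modal regression · $B$-spline · SCAD · Oracle property

## 1 Introduction

The SPLVCM relates a response $Y$ to covariates $X\in\mathbb R^p$, $Z\in\mathbb R^d$ and an index $U\in[0,1]$ through

$$Y=X^T\alpha_0(U)+Z^T\beta_0+\varepsilon, \tag{1}$$

where the functions $\alpha_0=(\alpha_{10},\dots,\alpha_{p0})^T$ and the vector $\beta_0$ are unknown. Fan and Huang (2005) developed profile inference for this model. Variable selection was studied by Li and Liang (2008), by Zhao and Xue (2009) with splines and least squares, and by Kai et al. (2011) with composite quantile regression.

Zhao et al. (2014) combined the modal criterion of Yao et al. (2012) with splines and the SCAD penalty of Fan and Li (2001). Their main result is the oracle property, stated as their Theorems 1–3 and supplemented by a pointwise limit in their Theorem 4. The proof expands, in turn, the objective function, its derivatives in the null coordinates, and two coupled estimating equations. The spline coefficients are then eliminated by inverting a random matrix of growing order.

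Another established route constructs the oracle estimator first and then checks that it solves the penalized problem (Kim et al. 2008; Fan et al. 2014). For nonconvex losses in linear models, Loh (2017) does this with restricted strong convexity and a primal-dual witness. Normality then comes from the theory of M-estimators of growing dimension (Huber 1973; Yohai and Maronna 1979; Portnoy 1985; He and Shao 2000). For unpenalized spline M-estimators, Cattaneo et al. (2024) obtain much finer expansions by empirical process methods.

The purpose of this paper is to give a simpler proof. The coefficient functions are assumed to have $r>2$ derivatives, so the number of knots satisfies $K^5/n\to0$. In this range Taylor's formula and Markov's inequality already linearize the *whole* score vector, uniformly, with Euclidean error $o_p(n^{-1/2})$. We use this expansion in three directions:

- along the estimation error, it gives existence and the rate;
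- in the null coordinates, it gives sparsity;
- in the remaining coordinates, it gives both normal limits.

No random matrix is inverted and the penalty is never expanded. We need no auxiliary estimator, concavity of the sample criterion, covering argument or exponential inequality.

Taken literally, the original theorems are false, so no proof can cover them exactly as printed. We add identifiability and a moment of order at most three, both of which the original proof uses tacitly. We also find the bias of the parametric estimator, which gives a necessary and sufficient condition for the printed normal limit. Remarks 1 and 2 describe the smaller adjustments to Theorems 1 and 4.

Several ingredients are borrowed. Testing the first-order condition against the error vector is the device of Loh and Wainwright (2015); see also Portnoy (1984). The sparsity argument is that of Fan and Li (2001), and linearizing the score is classical in the papers on growing dimension cited above. Donald and Newey (1994) bounded the least squares bias by a product of two approximation errors. The change of centering in Theorem 4 uses the band matrix bound of Demko (1977), in the manner of Zhou et al. (1998). Our contribution is the reduction to one elementary estimate, together with the corrections.

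Section 2 describes the estimation method and Sect. 3 states the theorems. Section 4 gives the counterexamples and Sect. 5 concludes. The regularity conditions and proofs are in the Appendix.

## 2 Estimation method

### 2.1 Modal regression

Let $(X_i,Z_i,U_i,Y_i)$, $i=1,\dots,n$, be independent observations from (1), and let $P_n$ denote the sample average. Modal regression maximizes the average of $\phi_h$ over the residuals, where $\phi_h$ is the $N(0,h^2)$ density. The bandwidth $h$ and the dimensions $p,d$ are fixed. Put

$$F=\mathrm E\{\phi_h''(\varepsilon)\mid X,Z,U\},\qquad G=\mathrm E\{\phi_h'(\varepsilon)^2\mid X,Z,U\}.$$

Both are bounded. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the norm of $L^2[0,1]$, and $\|\cdot\|_\infty$ for the supremum norm.

### 2.2 Spline approximation for SPLVCM

Let $\mathcal S$ be the space of splines of fixed degree $\hbar$ with $K$ interior knots. Let $B=(B_1,\dots,B_q)^T$, $q=K+\hbar+1$, be its $B$-spline basis. We work with the orthonormal basis $\bar B=H^{-1/2}B$, where $H=\int_0^1BB^T$. This does not change the fitted functions, and $\alpha_j=\bar B^T\gamma_j$ has norm $\|\alpha_j\|=|\gamma_j|$. With

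$$W=X\otimes\bar B(U),\qquad D=(W^T,Z^T)^T,\qquad \theta=(\gamma_1^T,\dots,\gamma_p^T,\beta^T)^T,$$

the criterion is

$$Q(\theta)=P_n\,\phi_h(Y-D^T\theta). \tag{2}$$

For a vector or matrix function $g$, let $\omega_n(g)$ be its $L^2[0,1]$ distance from the functions with entries in $\mathcal S$.

## 3 Variable selection and the oracle property

For fixed $a>2$, the SCAD penalty is defined by $p_\lambda(0)=0$ and

$$p_\lambda'(t)=\min\{\lambda,\ (a\lambda-t)_+/(a-1)\},\qquad t>0.$$

It is nondecreasing, has slope $\lambda$ on $(0,\lambda]$, and is constant on $[a\lambda,\infty)$. The objective function of Zhao et al. (2014), divided by $n$, is

$$\mathcal L(\theta)=Q(\theta)-\sum_{j=1}^pp_{\lambda_{1j}}(|\gamma_j|)-\sum_{k=1}^dp_{\lambda_{2k}}(|\beta_k|). \tag{3}$$

As in their proof, the estimator $\hat\theta$ is a local maximizer, and $\hat\alpha_j=\bar B^T\hat\gamma_j$.

Suppose that $\alpha_{j0}\ne0$ exactly for $j\le s_1$ and $\beta_{k0}\ne0$ exactly for $k\le s_2$. We call the corresponding blocks $\gamma_j,\beta_k$ of $\theta$ *active* and the others *null*. Let $\delta_n=n^{-r/(2r+1)}$, with $r$ as in condition (C2) of the Appendix, and let

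$$m_n=\min_{j\le s_1,\ k\le s_2}\{\|\alpha_{j0}\|-a\lambda_{1j},\ |\beta_{k0}|-a\lambda_{2k}\}.$$

**Theorem 1** *Assume (C1)–(C5), (A1) and (A2) of the Appendix, and let $m_n/\delta_n\to\infty$. Then there is an estimator $\hat\theta$ that is a local maximizer of (3) with probability tending to one and satisfies*

(i) $|\hat\beta-\beta_0|=O_p(\delta_n)$,

(ii) $\|\hat\alpha_j-\alpha_{j0}\|=O_p(\delta_n)$, $j=1,\dots,p$.

*Remark 1* The original rate is $\delta_n+a_n$, where $a_n$ and $b_n$ are the largest values of $|p_\lambda'|$ and $|p_\lambda''|$ at the true active blocks. The original theorem assumes $b_n\to0$, and its proof also invokes $a_n\to0$. For SCAD these two conditions put the active blocks in the flat part of the penalty, so eventually $a_n=0$ and the rates agree. Our condition on $m_n$ adds a margin, which cannot be omitted (Example 4). It is automatic in Theorems 2–4.

Let $\lambda_{\max}$ and $\lambda_{\min}$ be the largest and smallest penalty parameters.

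**Theorem 2** *Assume (C1)–(C5), (A1) and (A2), and let $\lambda_{\max}\to0$ and $\lambda_{\min}/\delta_n\to\infty$. Let $\hat\theta$ be any estimator with the properties in Theorem 1. Then, with probability tending to one,*

(i) $\hat\beta_k=0$ *for all* $k>s_2$,

(ii) $\hat\alpha_j\equiv0$ *for all* $j>s_1$.

We turn to the limit distributions. A subscript $a$ selects the active components. Define

$$\Phi=\mathrm E(FW_aW_a^T),\qquad \Psi=\mathrm E(FW_aZ_a^T),\qquad \check Z_a=Z_a-\Psi^T\Phi^{-1}W_a,$$

$$\Sigma_n=\mathrm E(F\check Z_a\check Z_a^T),\qquad \Delta_n=\mathrm E(G\check Z_a\check Z_a^T),\qquad \tau_n=\Sigma_n^{-1}\mathrm E\{F\check Z_aX^T\alpha_0(U)\},$$

and

$$\eta(u)=\{\mathrm E(FX_aX_a^T\mid U=u)\}^{-1}\,\mathrm E(FX_aZ_a^T\mid U=u).$$

Here $\Sigma_n$ and $\Delta_n$ are the matrices of Zhao et al. (2014), with their dependence on $n$ displayed.

**Theorem 3** *Under the assumptions of Theorem 2, $\Sigma_n\to\Sigma$ and $\Delta_n\to\Delta$ for some matrices $\Sigma,\Delta$ with $\Sigma$ nonsingular, and*

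$$\sqrt n\,(\hat\beta_a-\beta_{a0}-\tau_n)\xrightarrow{\mathrm d}N(0,\Sigma^{-1}\Delta\Sigma^{-1}),\qquad |\tau_n|=O\{\omega_n(\alpha_0)\,\omega_n(\eta)\}. \tag{4}$$

*The same limit holds without $\tau_n$ if and only if $\sqrt n\,\tau_n\to0$. This is the case if $\eta$ is Hölder continuous with exponent greater than $1/2$. It is also the case if $\alpha_0$ has $r+1$ continuous derivatives and $\hbar\ge r$.*

The last theorem is centered at a best spline approximation of $\alpha_{a0}$. The original leaves the norm unspecified, and we treat two choices. Let $\tilde\alpha_a$ be the best approximation in $L^2[0,1]$. With $\mu=X^T\alpha_0(U)+Z^T\beta_0$, let $\theta_a^*$ minimize $\mathrm E\{|F|(\mu-D_a^T\theta_a)^2\}$, and write $\alpha_a^*$ and $\beta_a^*$ for its function and parameter parts. Put

$$A_a=\mathrm E(|F|D_aD_a^T),\qquad \Xi_n=A_a^{-1}\,\mathrm E(GD_aD_a^T)\,A_a^{-1},$$

$$M(u)=f_U(u)\,\mathrm E(|F|X_aX_a^T\mid U=u),$$

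where $f_U$ is the density of $U$. For $u\in[0,1]$ and nonzero $\mathbf c_n\in\mathbb R^{s_1}$, let $\ell_n=(\mathbf c_n^T\otimes\bar B(u)^T,0)^T$ and $\sigma_n^2=\ell_n^T\Xi_n\ell_n/n$. This is the sandwich variance of $\mathbf c_n^T\hat\alpha_a(u)$.

**Theorem 4** *Under the assumptions of Theorem 2, suppose that $\liminf n\sigma_n^2/(K|\mathbf c_n|^2)>0$. Then*

$$\sigma_n^{-1}\,\mathbf c_n^T\{\hat\alpha_a(u)-\alpha_a^*(u)\}\xrightarrow{\mathrm d}N(0,1). \tag{5}$$

*If $M$ is continuous, then $\alpha_a^*$ may be replaced by $\tilde\alpha_a$.*

*Remark 2* Some variance condition is needed, since the other assumptions allow $\varepsilon=0$. Ours holds whenever $G$ is bounded away from zero. Continuity of $M$ follows from the original conditions when $\varepsilon$ is independent of the covariates. We use the sandwich variance because the formula in the original proof of Theorem 4 keeps only the contribution of $\hat\beta_a$ and vanishes when $\Psi=0$.

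## 4 Counterexamples

In all four examples $p=d=1$, $\beta_0=1$ and $r=4$. The splines are cubic with $K\asymp n^{1/9}$ equally spaced knots, and $U$ is uniform. The error is $N(0,1)$ and independent of the covariates, so $F=-(2\pi)^{-1/2}(1+h^2)^{-3/2}$. The symmetric random sign $\zeta$ is independent of $(X,U,\varepsilon)$. Unless otherwise stated, $\alpha_0\equiv1$ and the penalty parameters are as in Theorem 2. Each example satisfies all eight regularity conditions of Zhao et al. (2014).

*Example 1 (identifiability).* Let $X=Z=1$. Then $\beta_0$ is not identifiable, $\check Z_a=0$ and $\Sigma_n=0$. So (A1) cannot be omitted.

*Example 2 (moments).* Given $U=u$, let $X=e^{1/(2u)}$ with probability $e^{-1/u}$ and $X=u$ otherwise. Let $Z=\zeta X$. The conditional second moment matrix of $(X,Z)$ is $\{1+u^2(1-e^{-1/u})\}I_2$, so (A1) holds. We show that the conclusion of Theorem 1 fails.

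Suppose that $\hat\theta$ satisfies it. The first $B$-spline is $B_1(u)=\{1-(K+1)u\}_+^3$. With probability at least $1-ne^{-K}$, every observation with $B_1(U_i)>0$ has $X_i=|Z_i|=U_i\le1/K$. Since $|\bar B|=O(\sqrt K)$, we have $\|\hat\alpha-1\|_\infty=O_p(\sqrt K\delta_n)$. The residuals of these observations are therefore $\varepsilon_i+o_p(\delta_n)$, uniformly in $i$.

Put $w_i=U_iB_1(U_i)$, so that $\mathrm Ew_i^k\asymp K^{-k-1}$ for $k=1,2,3$. The penalty is constant near $\hat\theta$, so stationarity in the direction $B_1$ gives

$$\sum_iw_i\phi_h'(\varepsilon_i)=o_p(\delta_n)\sum_iw_i=o_p\big(\sqrt{n/K^3}\big).$$

By Lyapunov's theorem the left side is asymptotically normal with variance of exact order $n/K^3$, a contradiction. So (A2) cannot be omitted.

*Example 3 (bias).* Let $X=1$, $\alpha_0(u)=u^4$ and $Z=\eta(U)+\zeta$ with $\eta$ continuous. Then (A1) and (A2) hold. With $R_n=\alpha_0-\tilde\alpha_a$,

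$$\tau_n=\{1+\omega_n(\eta)^2\}^{-1}\int_0^1\eta R_n.$$

On each knot interval $R_n$ is a monic quartic. By rescaling, $\int|R_n|\ge cK^{-4}$ for some $c>0$, and so $\sqrt n\int|R_n|\to\infty$. The uniform boundedness principle gives a continuous $\eta$ for which $\sqrt n\int\eta R_n$ is unbounded. By (4), $\sqrt n(\hat\beta-\beta_0)$ is then not even tight. So $\tau_n$ cannot be omitted.

*Example 4 (margin in Theorem 1).* Let $X=1$, $Z=\zeta$ and $a\lambda_{21}=1-1/n$. Take $h$ so large that $|F|\le1/(a-1)$. Then $a_n=b_n=0$ for large $n$. Write $v=\beta-1$ and $\xi_\beta=-P_n\phi_h'(\varepsilon)\zeta$. Uniformly on the ball in Lemma 1 below,

$$\frac{\partial\mathcal L}{\partial\beta}=\xi_\beta-|F|v-\frac{(-v-1/n)_+}{a-1}+o_p(n^{-1/2})\le\xi_\beta+o_p(n^{-1/2}).$$

The right side is negative with probability tending to $1/2$. On that event the ball contains no local maximizer of $\mathcal L$.

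## 5 Concluding remarks

Under (C1)–(C5), (A1) and (A2), one expansion of the score yields the rate, sparsity and limit distributions of the penalized modal estimator. The proofs use only that $\phi_h$ has three bounded derivatives, so they apply to other smooth robust criteria under the same conditions. They also apply to the unpenalized fit of the true submodel, which therefore has the same limit (4).

We do not claim that the exponent in (A2) is the smallest possible. Like the original proof, ours does not treat global maximizers, a data-driven bandwidth, or penalties with $a_n\not\to0$.

## 6 Appendix

Below, $c$ and $C$ are positive constants that do not depend on $n$ and may change from line to line. Let $V=(X^T,Z^T)^T$. We retain the following assumptions from Zhao et al. (2014), renumbered.

(C1) The density $f_U$ is continuous and positive on $[0,1]$.

(C2) Each $\alpha_{j0}$ has $r$ continuous derivatives on $[0,1]$, where $r>2$.

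(C3) $\mathrm E(|V|^2\mid U)\le C$.

(C4) The ratio of the longest to the shortest knot interval is bounded, $K\asymp n^{1/(2r+1)}$, and $\hbar\ge r-1$.

(C5) $\mathrm E\{\phi_h'(\varepsilon)\mid X,Z,U\}=0$ and $F<0$.

We add two conditions.

(A1) $\mathrm E[\,|F|\{X^Tg(U)+Z^T\beta\}^2]\ge c(\|g\|^2+|\beta|^2)$ for all $g\in L^2[0,1]^p$ and $\beta\in\mathbb R^d$.

(A2) $\mathrm E|V|^{2+\kappa}<\infty$ for some $\kappa$ with $3/(2r-1)<\kappa\le1$.

*Remark 3* The original writes $K=O(n^{1/(2r+1)})$ and leaves $\hbar$ free. Condition (C4) is the reading under which the approximation error is $O(\delta_n)$, as its proof requires. Condition (A1) is the definiteness used there for the quadratic term $I_2$. It holds, for example, if $|F|$ and the eigenvalues of $\mathrm E(VV^T\mid U)$ are bounded away from zero. Since $r>2$, condition (A2) follows from finite third moments, which are used there for the cubic term $I_3$.

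We use two standard facts about splines under (C4).

(S1) A function with $k\le\hbar+1$ continuous derivatives is within $O(K^{-k})$ of $\mathcal S$ in the supremum norm (Schumaker 1981, Corollary 6.21).

(S2) The $B_l$ are nonnegative and sum to one. Each is supported on an interval of length at most $C/K$, and $B_lB_{l'}=0$ if $|l-l'|>\hbar$. The eigenvalues of $H$ lie in $[c/K,C/K]$ (DeVore and Lorentz 1993, Chapter 5).

By (S2), $|\bar B(u)|^2\asymp K$, and so $|D|\le C\sqrt K|V|$. Fix a point $u_l$ in the support of each $B_l$. Comparing $g$ with $\sum_lg(u_l)B_l$ shows that $\omega_n(g)=O(K^{-\nu})$ if $g$ is Hölder continuous with exponent $\nu$. It also shows that $\omega_n(g)\to0$ for continuous $g$, and hence for every $g\in L^2[0,1]$.

Write $\langle f_1,f_2\rangle=\mathrm E(|F|f_1f_2)$, also for vectors. By (A1), (C1) and (C3),

$$\langle f,f\rangle\asymp\mathrm Ef^2\asymp\|g\|^2+|\beta|^2\qquad\text{for } f=X^Tg(U)+Z^T\beta. \tag{6}$$

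In particular, the eigenvalues of $A=\langle D,D^T\rangle$ and of its submatrix $A_a$ lie in $[c,C]$.

Note that $\delta_n\asymp K^{-r}\asymp\sqrt{K/n}$. By (S1), choose $\alpha_j^\circ=\bar B^T\gamma_j^\circ$ with $\|\alpha_j^\circ-\alpha_{j0}\|_\infty\le C\delta_n$, taking $\gamma_j^\circ=0$ for $j>s_1$. Put

$$\theta^\circ=(\gamma^{\circ T},\beta_0^T)^T,\qquad e_\theta=\mu-D^T\theta,\qquad \xi=-P_n\phi_h'(\varepsilon)D,\qquad \rho_n=\delta_n\log n.$$

Then $|e_{\theta^\circ}|\le C\delta_n|V|$.

**Lemma 1** *Under (C1)–(C5), (A1) and (A2), uniformly over $|\theta-\theta^\circ|\le\rho_n$ and in Euclidean norm,*

$$\nabla Q(\theta)=\xi+\langle D,e_\theta\rangle+o_p(n^{-1/2}), \tag{7}$$

*and consequently*

$$\nabla Q(\theta)=-A(\theta-\theta^\circ)+O_p(\delta_n). \tag{8}$$

*Proof* Let $L=(e_{\theta^\circ},-\rho_nD^T)^T$. For each $\theta$ in the ball, $e_\theta=L^Tx$ with a nonrandom vector $x$ of length at most $\sqrt2$. Hence $|L|$ and $|e_\theta|$ are at most $t|V|$, where

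$$t=C\sqrt K\rho_n\asymp K^{1/2-r}\log n\asymp Kn^{-1/2}\log n.$$

Since $\kappa(r-1/2)>3/2$, we have $K^{3/2}t^\kappa\log n\to0$.

Let $\chi=1\{t|V|\le1\}$. Use Taylor's formula when $\chi=1$ and the boundedness of $\phi_h''$ when $\chi=0$. This gives

$$|\phi_h'(\varepsilon+e_\theta)-\phi_h'(\varepsilon)-\chi\phi_h''(\varepsilon)e_\theta|+(1-\chi)|\phi_h''(\varepsilon)e_\theta|\le C(t|V|)^{1+\kappa}.$$

Now $\nabla Q(\theta)=-P_n\phi_h'(\varepsilon+e_\theta)D$ and $\langle D,e_\theta\rangle=-\mathrm E\{\phi_h''(\varepsilon)De_\theta\}$. Therefore

$$|\nabla Q(\theta)-\xi-\langle D,e_\theta\rangle|\le C\sqrt K\,t^{1+\kappa}(P_n+\mathrm E)|V|^{2+\kappa}+\sqrt2\,\big|(P_n-\mathrm E)\{\chi\phi_h''(\varepsilon)DL^T\}\big|.$$

The right side does not depend on $\theta$. Its first term has mean $O(n^{-1/2}K^{3/2}t^\kappa\log n)=o(n^{-1/2})$. Its second term has mean square at most

$$\frac{CK}{n}\,\mathrm E\{\chi|V|^2(t|V|)^2\}\le\frac{CKt^\kappa}{n}\,\mathrm E|V|^{2+\kappa}=o(n^{-1}).$$

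Markov's inequality gives (7).

For (8), write $\langle D,e_\theta\rangle=\langle D,e_{\theta^\circ}\rangle-A(\theta-\theta^\circ)$. By (C5), $\mathrm E|\xi|^2\le CK/n\le C\delta_n^2$. By the Cauchy–Schwarz inequality and (6),

$$|\langle D,e_{\theta^\circ}\rangle|=\sup_{|w|=1}\langle w^TD,e_{\theta^\circ}\rangle\le C\delta_n.\qquad\square$$

### Proof of Theorem 1

Let $\hat\theta=\theta^\circ+v$ maximize $\mathcal L$ over the closed ball with center $\theta^\circ$ and radius $\min(\rho_n,m_n/2)$. The ratio of this radius to $\delta_n$ tends to infinity.

For large $n$, the penalties of the active blocks are constant on the ball, by the definition of $m_n$. The null blocks of $\theta^\circ$ are zero. So the total penalty at $\theta^\circ+sv$ is nondecreasing in $s\in[0,1]$, and maximality gives $Q(\theta^\circ+sv)\le Q(\hat\theta)$. Differentiating at $s=1$ and using (8),

$$0\le v^T\nabla Q(\hat\theta)\le-c|v|^2+|v|\,O_p(\delta_n).$$

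Hence $|v|=O_p(\delta_n)$. With probability tending to one, $\hat\theta$ is therefore interior to the ball and is a local maximizer of $\mathcal L$. Finally, $|\hat\beta-\beta_0|\le|v|$ and $\|\hat\alpha_j-\alpha_{j0}\|\le|v|+C\delta_n$. □

### Proof of Theorem 2

The rates in Theorem 1 give $|\hat\theta-\theta^\circ|=O_p(\delta_n)$, and then (8) gives $|\nabla Q(\hat\theta)|=O_p(\delta_n)$. With probability tending to one, $\hat\theta$ is a local maximizer and both quantities are less than $\lambda_{\min}$.

On this event, suppose that a null block of $\hat\theta$ is nonzero, and let $\lambda$ be its penalty parameter. The length of the block lies in $(0,\lambda)$, so its penalty is differentiable there, with gradient of length $\lambda$. Stationarity in that block gives $|\nabla Q(\hat\theta)|\ge\lambda\ge\lambda_{\min}$, a contradiction. □

Both normal limits come from the next lemma.

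**Lemma 2** *Under the assumptions of Theorem 2, let $w_n$ be nonrandom vectors with $|w_n|\le C$ and $w_n^T\Xi_nw_n\to\sigma^2\ge0$. Then $\sqrt n\,w_n^T(\hat\theta_a-\theta_a^*)\xrightarrow{\mathrm d}N(0,\sigma^2)$.*

*Proof* With probability tending to one, the null blocks of $\hat\theta$ vanish and the active penalties are constant near $\hat\theta$. The active part of $\nabla Q(\hat\theta)$ is then zero. Since $A_a\theta_a^*=\langle D_a,\mu\rangle$, the active rows of (7) give

$$\hat\theta_a-\theta_a^*=A_a^{-1}\xi_a+o_p(n^{-1/2}).$$

The variable $\sqrt n\,w_n^TA_a^{-1}\xi_a$ is a sum of $n$ independent centered terms with total variance $w_n^T\Xi_nw_n$. Their absolute moments of order $2+\kappa$ sum to at most

$$Cn^{-\kappa/2}K^{1+\kappa/2}\asymp K^{1-r\kappa}\to0.$$

Apply Lyapunov's theorem if $\sigma>0$ and Chebyshev's inequality if $\sigma=0$. □

### Proof of Theorem 3

We identify the variance and the center in Lemma 2. Write $\check Z_a=JD_a$ with $J=(-\Psi^T\Phi^{-1},I)$. This is the residual of $Z_a$ after projection on $W_a$ in the inner product $\langle\cdot,\cdot\rangle$. Hence $JA_a=(0,-\Sigma_n)$, and the eigenvalues of $-\Sigma_n=JA_aJ^T$ are at least $c$. Thus $(0,I)A_a^{-1}=-\Sigma_n^{-1}J$. It follows that the lower right block of $\Xi_n$ is $\Sigma_n^{-1}\Delta_n\Sigma_n^{-1}$ and that

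$$\beta_a^*=-\Sigma_n^{-1}\langle\check Z_a,\mu\rangle=\beta_{a0}+\tau_n. \tag{9}$$

Taking $\beta=0$ in (6) shows that the eigenvalues of $M(u)$ lie in $[c,C]$ almost everywhere. So $\eta$ is well defined and, by (C3), bounded. By its definition, $Z^\perp=Z_a-\eta(U)^TX_a$ is orthogonal to $X_a^Tg(U)$ for every $g\in L^2[0,1]^{s_1}$. Therefore

$$\check Z_a=Z^\perp+(\eta-\eta_n)(U)^TX_a,$$

where $\eta_n$ has entries in $\mathcal S$ and $\eta_n(U)^TX_a$ is the projection of $\eta(U)^TX_a$ on $W_a$.

By (6), $\|\eta-\eta_n\|\le C\omega_n(\eta)\to0$, so $\check Z_a\to Z^\perp$ in mean square. Since $F$ and $G$ are bounded, $\Sigma_n$ and $\Delta_n$ converge, and the eigenvalue bound makes $\Sigma$ nonsingular. Lemma 2, (9) and the Cramér–Wold device now give the limit in (4). By Slutsky's theorem and convergence of types, it persists without $\tau_n$ exactly when $\sqrt n\,\tau_n\to0$.

Let $R=\alpha_{a0}-\tilde\alpha_a$. The orthogonality properties of $\check Z_a$ and $Z^\perp$ give

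$$\langle\check Z_a,X^T\alpha_0(U)\rangle=\langle\check Z_a,X_a^TR(U)\rangle=\langle(\eta-\eta_n)(U)^TX_a,\ X_a^TR(U)\rangle.$$

By the Cauchy–Schwarz inequality and (6),

$$|\tau_n|\le C\omega_n(\alpha_0)\,\omega_n(\eta)=o(\delta_n). \tag{10}$$

Finally, $\sqrt n\asymp K^{r+1/2}$. So $\sqrt n\,\tau_n\to0$ if $\omega_n(\eta)=o(K^{-1/2})$ or if $\omega_n(\alpha_0)=O(K^{-r-1})$. These cover the two stated cases. □

### Proof of Theorem 4

Since $|\ell_n|^2\asymp K|\mathbf c_n|^2$, the vectors $w_n=\ell_n/(\sqrt n\sigma_n)$ are bounded, and $w_n^T\Xi_nw_n=1$. Lemma 2 gives (5).

For the change of centering, note that $\sigma_n\ge c|\mathbf c_n|\delta_n$ for large $n$. It is thus enough to show that $\|\alpha_a^*-\tilde\alpha_a\|_\infty=o(\delta_n)$. We first claim that, for $N=I$ or $N=M$,

$$\|g\|_\infty\le CK\max_l\Big|\int B_lNg\Big|\qquad\text{for all } g\in\mathcal S^{s_1}. \tag{11}$$

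The matrix $\Gamma=K\int(BB^T)\otimes N$ maps the $B$-spline coefficients of $g$ to the vectors $K\int B_lNg$. By (S2), it has bounded bandwidth and its eigenvalues lie in a fixed interval $[c_1,C_1]\subset(0,\infty)$. So $(I-\Gamma/C_1)^k$ has at most $C(k+1)$ nonzero entries per row, each of size at most $(1-c_1/C_1)^k$. Summing over $k\ge0$ shows that $\Gamma^{-1}$ has bounded absolute row sums. Since the $B_l$ are nonnegative and sum to one, (11) follows.

By the definition of $\tilde\alpha_a$, we have $\int B_lR=0$ for all $l$. Applying (11) with $N=I$ and $g=\tilde\alpha_a-\alpha_a^\circ$ therefore gives $\|R\|_\infty=O(\delta_n)$. The normal equations for $\theta_a^*$, together with (9), give

$$\int B_lM(\alpha_a^*-\tilde\alpha_a)=\int B_l\{M-M(u_l)\}R-\mathrm E\{|F|B_l(U)X_aZ_a^T\}\,\tau_n.$$

Both terms on the right are $o(\delta_n/K)$ uniformly in $l$, the first by the uniform continuity of $M$ and the second by (C1), (C3) and (10). Applying (11) with $N=M$ completes the proof. □
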